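# Refinement in Physical Time of Poisson–Kingman Partitions from Coupled Subordinators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf V(t)$ be the mass partition formed by the normalized jumps, up to time $t$, of a driftless subordinator with a Lévy density of infinite mass and tail $\bar\tau$. The simultaneous structural duality proposed by James [10] requires such partitions to become finer as $t$ grows. We study how far this can hold. Put
$$\kappa=\limsup_{x\downarrow0}\frac{(\log\bar\tau(x))^2}{2\log(1/x)}.$$
We prove that $\mathbf V(t')$ refines $\mathbf V(t)$ with probability zero when $1<t'/t<(1-e^{-\kappa})^{-1}$. Under a regularity condition on the density near zero, which allows every $\kappa\in(0,\infty]$, this constant is sharp: above it the probability lies strictly between zero and one. If the mean is also finite, then almost surely each state is refined by all sufficiently late states. For the gamma subordinator, almost surely no state is refined by any later one.

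For several groups run on a common clock, we allow arbitrary couplings of the one-time laws. Two groups whose subordinators have finite means cannot be made to fragment for all time. Arbitrarily many identically distributed groups can be made to do so only if their subordinator is stable, and then their fine partitions cannot fragment at all.

**Contents.** 1. Introduction. 2. The Refinement Threshold. 3. The Obstruction Below the Threshold. 4. Exact Packing Above the Threshold. 5. The Coupled $J$-Group System.

## 1. Introduction

Poisson–Kingman partitions [15], obtained by normalizing the jumps of a subordinator, are basic models of species sampling. James [10] extends Pitman's coagulation–fragmentation duality [14] to this class by running group subordinators $\sigma_1,\dots,\sigma_J$ on a common clock $\sigma_0$. At time $t$, the jumps of $\sigma_j$ up to $\sigma_0(t)$ give a fine partition, and the jumps of $\sigma_j\circ\sigma_0$ up to $t$ give a coarse one.

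That paper also proposes a dynamic form of the duality, in which both partitions become finer as the physical time $t$ increases [10, (1.2) and Section 6]. This cannot hold almost surely for the frequencies of the constructed process, because a large jump may arrive and increase the largest mass. It is much less clear whether it can hold *at all*. When new jumps arrive, every old mass shrinks by the same factor. Infinitely many masses must then be rebuilt exactly, from disjoint sets of pieces, with nothing left over.

Our main result is Theorem 2.1, and Theorem 5.1 complements it. All subordinators are driftless, with Lévy densities of infinite mass.

1. **A lower bound on the time needed to refine.** For every such subordinator, refinement between fixed times $t<t'$ has probability zero unless $t'/t\ge(1-e^{-\kappa})^{-1}$. Under a mild bound on the density, there are no exceptional pairs of times either.

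2. **A matching construction.** For regular densities, refinement has positive probability at every larger ratio. If the mean is also finite, it eventually occurs almost surely.

3. **Obstructions for every coupling.** For two groups with finite means, no process with the one-time laws of [10] is refining. For arbitrarily many identically distributed groups, no such process lets both the coarse and the fine partitions fragment.

These results concern only the dynamic assertions of [10]. Its fixed-time representations and partition formulas are unaffected.

### 1.1. Refinement as an Exact Packing Problem

The following heuristic explains the constant. There are $N=\bar\tau(x)$ jumps larger than $x$ per unit time. A sum of $k$ of them can match a typical target only to relative accuracy about $N^{-k}$. A target larger than $xN^k$ therefore needs more than $k$ jumps exceeding $x$.

If $\log\bar\tau(x)\approx\sqrt{2\kappa\log(1/x)}$, there are about $tNe^{-k\kappa}$ such targets. The demand is thus $tN\sum_{k\ge0}e^{-k\kappa}$, and the supply is $t'N$. We prove this bound, and show that it is attained by a procedure that repeatedly subtracts a nearly equal jump from each target.

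### 1.2. Poisson–Dirichlet Fragmentations and Random Subset Sums

Earlier refinement results construct a coupling for the purpose. This is so for the dualities in [6, 9, 14] and for the fragmentations in [2]. The closest are those of Berestycki and Pitman [1] and Gnedin and Pitman [8], who couple the laws $\mathrm{PD}(0,t)$ into refining processes. These are the one-time laws of $\mathbf V(t)$ for the gamma subordinator, whose own paths, as we show, never refine. We know of no earlier threshold for the event that one given Poisson–Kingman partition refines another.

Random subset sums with a single target are studied in, for example, [7, 13]. Here there are infinitely many targets, which compete for the same summands. Subtracting nearly equal numbers is the differencing idea of Karmarkar and Karp [11]. The accuracy of their algorithm on $N$ numbers is $e^{-\Theta(\log^2N)}$ [5, 20], the same scale that appears in $\kappa$. Our proofs also use the soft local times of Popov and Teixeira [16], the sumset argument of Steinhaus [19], and the monotonicity underlying Blackwell's comparison of experiments [4].

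### 1.3. Outline

Section 2 states the threshold theorem. Section 3 proves its negative part and Section 4 its positive parts. Section 5 applies it to the composed subordinators of [10] and then treats arbitrary couplings of $J$ groups.

## 2. The Refinement Threshold

Throughout, every subordinator has no drift, no killing, and a Lévy density of infinite total mass. Let $\sigma$ be one, with density $\tau$ and tail $\bar\tau(x)=\int_x^\infty\tau$.

Write $\mathcal J(I)$ for the set of sizes of its jumps at times in $I$, and $\mathcal J_t=\mathcal J((0,t])$. The sizes are almost surely distinct. Let $\mathbf V(t)=(V_l(t))_{l\ge1}$ list $\mathcal J_t/\sigma(t)$ in decreasing order.

For mass partitions of total mass one, write $\mathbf v\preceq\mathbf v'$ if the masses of $\mathbf v'$ can be divided into groups whose sums are the masses of $\mathbf v$. This relation holds whenever a partition of $\mathbb N$ with frequencies $\mathbf v'$ refines one with frequencies $\mathbf v$. Indeed, the frequency of a block is at least the sum of those of its sub-blocks, and both totals are one.

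Define
$$
\kappa=\limsup_{x\downarrow0}\frac{(\log\bar\tau(x))^2}{2\log(1/x)},\qquad r_\kappa=\frac1{1-e^{-\kappa}},
$$
with $r_0=\infty$ and $r_\infty=1$. We use two conditions as $x\downarrow0$.

**(M)** $x\tau(x)=O(\bar\tau(x/2))$.

**(R)** $x\tau(x)\sim e^{\ell(\log(1/x))}$, where $\ell$ is positive and $C^1$ on a half-line, $\ell'(s)\to\beta\in[0,1)$, and $\ell(s)\ell'(s)$ has a limit in $(0,\infty]$ as $s\to\infty$.

Condition (M) holds if $\tau$ is nonincreasing near zero, and it also follows from (R). Under (R), $\log\bar\tau(e^{-s})\sim\ell(s)$, so the limit of $\ell\ell'$ is $\kappa$.

For example, $x\tau(x)\sim\exp\sqrt{2\kappa\log(1/x)}$ satisfies (R) for each $\kappa\in(0,\infty)$. So does $x\tau(x)\sim cx^{-\beta}$ with $0<\beta<1$, for which $\kappa=\infty$. The gamma subordinator satisfies (M) with $\kappa=0$.

**Theorem 2.1 (The Refinement Threshold).**

1. *For fixed $0<t<t'$, the probability $\mathbb P(\mathbf V(t)\preceq\mathbf V(t'))$ is less than one, and it is zero if $t'/t<r_\kappa$. Under (M), almost surely there is no pair $0<t<t'$ with $t'/t<r_\kappa$ and $\mathbf V(t)\preceq\mathbf V(t')$.*
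2. *Under (R), $\mathbb P(\mathbf V(t)\preceq\mathbf V(t'))>0$ whenever $t>0$ and $t'/t>r_\kappa$.*
3. *Assume (R) and $\mathbb E\sigma(1)<\infty$. Almost surely, for every $t>0$, we have $\mathbf V(t)\preceq\mathbf V(t')$ for all sufficiently large $t'$.*

**Remark 2.1 (Scope).** We do not decide the critical case $t'/t=r_\kappa$. Parts 2 and 3 concern one mass partition. They assert neither a branching property nor joint refinement of a nested fine–coarse pair.

Say that a family $\mathcal X$ of positive numbers *fills* a family $\mathcal B$ if there are pairwise disjoint subfamilies $A_b\subset\mathcal X$, $b\in\mathcal B$, with $\sum A_b=b$. Members of $\mathcal X$ may remain unused. We call the members of $\mathcal B$ *targets*, and write $\mathcal B_{\le\eta}$ for those of size at most $\eta$.

**Lemma 2.1 (One Target Is Free).** *Let $u=\sigma(t')/\sigma(t)$. Then $\mathbf V(t)\preceq\mathbf V(t')$ if and only if $\mathcal J_{t'}$ fills $u\mathcal J_t$. For this it suffices to fill all targets but one. Moreover, filling is a closed relation on pairs of nonnegative sequences in $\ell^1\times\ell^1$.*

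*Proof.* The two families have the same total. Thus a filling uses every jump, and if one target is omitted, the unused jumps add up to it.

For closedness, encode a filling by a map $\phi$ in the compact space $(\mathbb N\cup\{\infty\})^{\mathbb N}$, where $\infty$ means unused. For each $l\in\mathbb N$, the sum $\sum_ix_i\mathbb I_{\{\phi(i)=l\}}$ is jointly continuous in $x\in\ell^1$ and $\phi$. Pass to a convergent subsequence of maps. ∎

In particular, the filling events below are measurable.

## 3. The Obstruction Below the Threshold

The statements about $r_\kappa$ in part 1 are vacuous if $\kappa=\infty$. In proving them we therefore assume $\kappa<\infty$.

### 3.1. Selection of Scales

The tail may be irregular, so we first select suitable scales by a rising-sun argument.

**Lemma 3.1 (Good Scales).** *For every $\kappa'>\kappa$ there are $x_m\downarrow0$ such that, with $N_m=\bar\tau(x_m)$,*
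$$
\int_0^{x_m}z\tau(z)\,dz\le2x_mN_m,\qquad
\liminf_{m\to\infty}\frac{\bar\tau(x_mN_m^c)}{N_m}\ge e^{-c\kappa'}\quad\text{for all }c>0. \tag{3.1}
$$

*Proof.* On some half-line $[s_0,\infty)$, the function $L(s)=\log\bar\tau(e^{-s})$ is positive, continuous and nondecreasing. It tends to infinity and is $O(\sqrt s)$. Put
$$
F_1(s)=\kappa's-\tfrac12L(s)^2,\qquad F_2(s)=\tfrac12s-L(s),
$$
$$
\hat F_1(s)=\max_{[s_0,s]}F_1,\qquad \hat F_2(s)=\min_{[s,\infty)}F_2.
$$
Since $L$ is nondecreasing, the nondecreasing functions $\hat F_1,\hat F_2$ are Lipschitz with constants $\kappa'$ and $1/2$. Each $\hat F_i$ is locally constant outside the closed set $\{F_i=\hat F_i\}$.

Now $\liminf\hat F_1(s)/s\ge\kappa'-\kappa$ and $\hat F_2(s)/s\to1/2$. Hence the first set has positive lower density, and the second has density one. Choose $s_m\uparrow\infty$ in their intersection, and let $x_m=e^{-s_m}$.

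Membership in the second set gives $\bar\tau(z)\le N_m(x_m/z)^{1/2}$ for $z\le x_m$. Therefore
$$\int_0^{x_m}z\tau(z)\,dz\le\int_0^{x_m}\bar\tau(z)\,dz\le2x_mN_m.$$
Membership in the first gives, for large $m$,
$$
L\big(s_m-cL(s_m)\big)^2\ge L(s_m)^2-2\kappa'cL(s_m).
$$
Taking square roots proves the second assertion. ∎

### 3.2. Short Sums Are Rarely Accurate

Fix $D\ge2$, $\varepsilon\in(0,1)$ and $y>0$. For $x<y$, put $N=\bar\tau(x)$ and $\mathcal X_x=\mathcal J_D\cap(x,y]$. For an integer $k\ge0$, let $C_{x,k}(u)$ count the $b\in\mathcal X_x$ with $b\ge2x$ for which
$$
\Big|ub-\sum A\Big|\le bN^{-k-\varepsilon}\quad\text{for some }A\subset\mathcal X_x\text{ with }|A|\le k. \tag{3.2}
$$

**Lemma 3.2 (Counting Accurate Sums).** *For fixed $k$, as $x\downarrow0$:*

*(a) $\mathbb E\int_0^\infty C_{x,k}(u)\,du=O(N^{1-\varepsilon})$.*

*(b) Under (M), if $y$ is small enough, then $N^{-1}\sup_{u\in[1+1/D,\,D]}C_{x,k}(u)\to0$ in probability.*

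*Proof.* Write $\delta=N^{-k-\varepsilon}$. The variable $|\mathcal X_x|$ is Poisson with mean at most $DN$. There are at most $(|\mathcal X_x|+1)^{k+1}$ pairs $(b,A)$, and each satisfies (3.2) on a $u$-interval of length $2\delta$. This proves (a).

For (b), condition (M) gives $b\tau(b)=O(N)$ uniformly on $[2x,y]$. Let $\mathcal U$ be a $\delta$-net of $[1+1/D,D]$ with $O(1/\delta)$ points. For $v\in\mathcal U$ and a finite set $\mathcal Y$, let $W_v(\mathcal Y)$ consist of the $b\in[2x,y]$ such that
$$
\Big|cb-\sum A\Big|\le2\delta b\quad\text{for some }c\in\{v,v-1\},\ A\subset\mathcal Y,\ |A|\le k.
$$
Since $c\ge1/D$, for small $\delta$ this set is covered by $2(|\mathcal Y|+1)^k$ intervals of logarithmic length $O(\delta)$. Thus
$$\int_{W_v(\mathcal Y)}\tau=O\big((|\mathcal Y|+1)^kN\delta\big).$$

Fix an integer $q$ with $q\varepsilon>k+\varepsilon$. Let $Y$ count the tuples $(v,b_1,\dots,b_q)$ in which $v\in\mathcal U$ and the $b_i$ are distinct points of $\mathcal X_x$, all lying in $W_v(\mathcal X_x\setminus\{b_1,\dots,b_q\})$. The multivariate Mecke formula [12, Chapter 4] gives
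$$
\mathbb EY=\sum_{v\in\mathcal U}\mathbb E\Big(D\int_{W_v(\mathcal X_x)}\tau\Big)^q
=O\big(N^{k+\varepsilon+q(1-\varepsilon)}\big)=o(N^q).
$$

Suppose $C_{x,k}(u)=n$ for some $u\in[1+1/D,D]$. Choose a set $A_b$ satisfying (3.2) for each of the $n$ points. At most $q^2(k+1)n^{q-1}$ of their $q$-tuples have $b_i\in A_{b_j}\cup\{b_j\}$ for some $i\ne j$.

Every other tuple is counted by $Y$, with $v$ the net point nearest to $u$. Here, when $b\in A_b$, we remove it and use $c=v-1$. Hence $Y\ge n^q/2$ for large $n$, and Markov's inequality proves (b). ∎

### 3.3. Proof of Theorem 2.1(1)

Fix $\kappa'>\kappa$, an integer $K$, and $D,\varepsilon,y$ as above. Take $x=x_m$ and $N=N_m$ from Lemma 3.1. Suppose that $t<t'\le D$, and that disjoint sets $A_b\subset\mathcal J_{t'}$ satisfy $\sum A_b=ub$ for all $b\in\mathcal J_t$. Put $n_b=|A_b\cap(x,y]|$.

Call $b$ *spoiled* if $A_b$ contains a jump larger than $y$, or if its members of size at most $x$ add up to more than $xN^\varepsilon$. By disjointness, the number of spoiled $b$ is at most
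$$
Z_m=|\mathcal J_D\cap(y,\infty)|+\frac{\sum(\mathcal J_D)_{\le x}}{xN^\varepsilon}.
$$
By (3.1), $\mathbb EZ_m=o(N)$.

If $b\in(xN^{k+2\varepsilon},y]$ is unspoiled and $n_b\le k$, then $A_b\cap(x,y]$ satisfies (3.2). For large $m$, it follows that
$$
\begin{aligned}
|\mathcal J_{t'}\cap(x,\infty)|&\ge\sum_bn_b\ge\sum_{k=0}^K|\{b:n_b>k\}|\\
&\ge\sum_{k=0}^K\Big(|\mathcal J_t\cap(xN^{k+2\varepsilon},y]|-C_{x,k}(u)-Z_m\Big).
\end{aligned} \tag{3.3}
$$

For each deterministic $z\ge x$, Doob's inequality gives
$$
\mathbb E\sup_{s\le D}\big(|\mathcal J_s\cap(z,\infty)|-s\bar\tau(z)\big)^2\le4DN.
$$
Along a subsequence, these errors at the $K+2$ levels $x$ and $xN^{k+2\varepsilon}$, and also $Z_m$, are almost surely $o(N)$. Divide (3.3) by $N$ and use (3.1). We obtain
$$
t'\ge t\sum_{k=0}^Ke^{-(k+2\varepsilon)\kappa'}, \tag{3.4}
$$
provided that $C_{x_m,k}(u)=o(N_m)$ for all $k\le K$ along a further subsequence.

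*All pairs of times.* Under (M), Lemma 3.2(b) supplies this proviso almost surely, for all $u\in[1+1/D,D]$ at once. Every pair $0<t<t'$ has $1<\sigma(t')/\sigma(t)<\infty$. Let $D,K\to\infty$, $\varepsilon\downarrow0$ and $\kappa'\downarrow\kappa$ through countable sets. Then (3.4) gives $t'/t\ge r_\kappa$ for every ordered pair.

*Fixed times, without (M).* Let $\Omega_y$ be the event that a jump larger than $y$ occurs in $(t,t']$. The sum of such jumps is independent of all the other jumps, and its law restricted to $\Omega_y$ is absolutely continuous. Given the other jumps, $u=\sigma(t')/\sigma(t)$ is a nonconstant affine function of this sum.

So, on $\Omega_y$, the joint law of $((\mathcal J_D)_{\le y},u)$ is absolutely continuous with respect to the product of the law of $(\mathcal J_D)_{\le y}$ and Lebesgue measure. By Lemma 3.2(a), $C_{x,k}/N\to0$ in measure under this product. Hence $C_{x,k}(u)/N\to0$ in probability on $\Omega_y$.

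If $t'/t<r_\kappa$, choose $K,\varepsilon,\kappa'$ so that (3.4) fails. Refinement then has probability zero on $\Omega_y$, and $\mathbb P(\Omega_y)\to1$ as $y\downarrow0$.

*The probability is less than one, for any $\kappa$.* Choose $a$ with $\bar\tau(a)>0$, and $z<a/20$ with $\int_z^{2z}\tau>0$. With positive probability there are two jumps in $(z,2z)$ before $t$, one jump above $a$ in $(t,t']$, and all other jumps up to $t'$ add up to less than $z$. Then $V_1(t)\le2/3<4/5\le V_1(t')$, which excludes refinement. ∎

**Remark 3.1 (Part 2 Needs Some Regularity).** The proof uses $\kappa$ only through (3.1). Let $L$ have slopes alternately $0$ and $1/2$, with the length of the $m$th flat stretch at least $m$ times its height. At the right ends of the flat stretches, (3.1) holds for every $\kappa'>0$. Condition (M) holds too, so almost surely no pair of times is ordered. Yet $\kappa=\infty$ if the rising stretches are long enough.

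## 4. Exact Packing Above the Threshold

Assume (R), and put
$$h(x)=e^{\ell(\log(1/x))},\qquad \nu(x)=h(x)/x.$$
Near zero, $h$ is decreasing and regularly varying with index $-\beta$. Also $h(e^{-s})\ge e^{c\sqrt s}$ for some $c>0$ and all large $s$.

### 4.1. Independent Targets

**Proposition 4.1 (Filling All Small Targets).** *Assume (R). Let $\mathcal B$ and $\mathcal X$ be independent Poisson processes on $(0,\infty)$, with intensities asymptotic at zero to $p\nu$ and $q\nu$, where $p>0$ and $q/p>r_\kappa$. Almost surely, $\mathcal X$ fills $\mathcal B_{\le\eta}$ for some $\eta>0$.*

*Proof.* Increase $p$ and decrease $q$ slightly. By adding targets and deleting points of $\mathcal X$, we may assume that the intensities are exactly $p\nu$ and $q\nu$ on $(0,x_0]$ and vanish elsewhere. Here $x_0$ may be as small as we wish.

Choose $a\in(0,1)$, $\rho\in(e^{-a\kappa},1)$ and $\delta>0$ with
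$$
\frac{(1+2\delta)p}{1-\rho}<\frac q{1+\delta}. \tag{4.1}
$$
Set $g(x)=xh(x)^{-a}$. For any finite $c\in(0,\kappa)$ and large $s$,
$$\ell(s+a\ell(s))^2\ge\ell(s)^2+2ac\,\ell(s).$$
Thus $\liminf_{x\downarrow0}h(g(x))/h(x)\ge e^{a\kappa}$. We can therefore take $x_0$ so that, on $(0,x_0]$, $h$ decreases, $g$ increases, and
$$
g(x)\le x/2,\qquad h(x)\le\rho\,h(g(x)). \tag{4.2}
$$

*Step 1: cutting the targets into pieces.* Independently for each $b\in\mathcal B$, start with $R_0=b$ and let $R_{i+1}$ be uniform on $(0,g(R_i))$. Call the $R_i$ *residuals* and the differences $R_i-R_{i+1}$ *pieces*. The pieces of $b$ add up to $b$.

Suppose the residuals of generation $i$ have mean density at most $c\nu$. Those of generation $i+1$ lie below $g(x_0)$. Their mean density at $y=g(z)$ is at most
$$
c\int_z^{x_0}\frac{\nu(x)}{g(x)}\,dx
=c\int_z^{x_0}\frac{h(x)^{1+a}}{x^2}\,dx
\le\frac{c\,h(z)^{1+a}}z=\frac{c\,h(z)}y\le c\rho\,\nu(y).
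$$
Hence all the residuals together have mean density at most $p\nu/(1-\rho)$.

*Step 2: realizing the pieces as distinct Poisson points.* Let $\Pi$ be a unit-rate Poisson process on $(0,x_0]\times(0,\infty)$, independent of $\mathcal B$. Realize $\mathcal X$ as
$$\{x:(x,v)\in\Pi,\ v\le q\nu(x)\}.$$

We use the soft local time lemma [16, Section 4], which says the following. For a probability density $f$, let $\xi$ be the minimum of $v/f(x)$ over $\Pi$, and let $w$ be the first coordinate of the minimizing point. Then $w$ has density $f$, and $\xi$ is an independent standard exponential variable. The remaining points, moved to $(x,v-\xi f(x))$, form a copy of $\Pi$ independent of $(w,\xi)$.

Enumerate the pairs (rank of target, generation) so that each target's generations occur in order. Apply the lemma successively, with $f$ uniform on $(R-g(R),R)$ for the current residual $R$, and take $w$ as the next piece.

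This produces the chains of Step 1, together with independent standard exponential weights $\xi_R$ that are independent of the chains. The pieces are the first coordinates of distinct points of $\Pi$. All these points lie on or below the graph of
$$
G(x)=\sum_R\frac{\xi_R}{g(R)}\,\mathbb I_{\{R-g(R)<x<R\}},
$$
where the sum is over all residuals. It suffices to prove that $G\le q\nu$ on some interval $(0,\eta]$, for then every piece of every target $b\le\eta$ belongs to $\mathcal X$.

*Step 3: bounding $G$.* Define $x_j\downarrow0$ by $x_j+\delta g(x_j)=x_{j-1}$, and put
$$
I_j=[x_j,\,x_j+(1+2\delta)g(x_j)],\qquad S_j=\sum_{R\in I_j}\xi_R,\qquad \mu_j=\nu(x_j)g(x_j)=h(x_j)^{1-a}.
$$
Let $x\in[x_j,x_{j-1}]$. A residual contributing to $G(x)$ satisfies $x<R<x+g(R)$. So $R<2x$, and consequently $R/x_j\to1$ uniformly as $j\to\infty$. By regular variation, $g(x_j)\le g(R)\le(1+\delta)g(x_j)$ for large $j$. Thus $R\in I_j$, and
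$$G(x)\le S_j/g(x_j).$$

For large $j$, a chain visits $I_j$ at most once, by (4.2). The number of terms in $S_j$ is therefore Poisson. By Step 1, its mean $m_j$ is at most $(1+2\delta)p\mu_j/(1-\rho)$. Since $\mathbb Ee^{\theta S_j}=e^{m_j\theta/(1-\theta)}$ for $0<\theta<1$, condition (4.1) and a small fixed $\theta$ give
$$
\mathbb P\big(S_j>q\mu_j/(1+\delta)\big)\le e^{-c\mu_j}
$$
for some $c>0$.

The interval $[e^{-n-1},e^{-n}]$ contains $O(h(e^{-n})^a)$ of the $x_j$. Their total contribution is $O(h(e^{-n})^a\exp(-c\,h(e^{-n})^{1-a}))$, which is summable in $n$. By Borel–Cantelli, for all large $j$ and all $x\in[x_j,x_{j-1}]$,
$$
G(x)\le\frac{q\nu(x_j)}{1+\delta}\le q\nu(x).\qquad∎
$$

### 4.2. Proof of Theorem 2.1(2)

Two kinds of dependence remain. The targets are multiples of jumps that must themselves be used, and the multiplier depends on all the jumps.

Choose $1<u_1<u_2\le3/2$ with $t'/(tu_2^\beta)>r_\kappa$. Put
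$$
T_1=(0,t/2],\quad T_2=(t/2,t],\qquad
T_1'=T_2\cup\big(t,\tfrac{t+t'}2\big],\quad T_2'=T_1\cup\big(\tfrac{t+t'}2,t'\big].
$$
For fixed $u\in(u_1,u_2)$ and each $i\in\{1,2\}$, the processes $u\mathcal J(T_i)$ and $\mathcal J(T_i')$ are independent. Their intensities are asymptotic to $\frac t2u^\beta\nu$ and $\frac{t'}2\nu$. Apply Proposition 4.1 to both pairs. Since $T_1'$ and $T_2'$ are disjoint, almost surely $\mathcal J_{t'}$ fills $u\cdot(\mathcal J_t)_{\le\eta}$ for some $\eta>0$.

Let $\mathcal S_\eta$ be the set of $u\in(u_1,u_2)$ for which this filling exists. By Fubini's theorem, its Lebesgue measure increases almost surely to $u_2-u_1$ as $\eta\downarrow0$.

Such a filling uses only jumps of size at most $2\eta$. So $\mathcal S_\eta$ is determined by the $\sigma$-field $\mathcal F$ generated by the sizes in $(\mathcal J_{t'})_{\le2\eta}$ and the times of those of size at most $\eta$.

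Take $z$ such that $\tau>0$ on $(0,z)$, and let $M=\sum(\mathcal J_{t'})_{\le2\eta}$. Fix $\eta$ so small that the $\mathcal F$-event
$$
\operatorname{Leb}(\mathcal S_\eta)>0,\qquad M+2\eta<(u_1-1)z/2 \tag{4.3}
$$
has positive probability. Given $\mathcal F$, the following has positive probability:

- the finitely many jumps in $\mathcal J_{t'}\cap(\eta,2\eta]$ all occur after $t$;
- exactly two jumps up to $t'$ exceed $2\eta$, namely $Y\in(z/2,z)$ before $t$ and $W\in(2\eta,z)$ after $t$.

Given all this and $Y$, the variable $W$ has a positive density on $(2\eta,z)$. With $M_1=\sum(\mathcal J_t)_{\le\eta}\le M$, we have
$$\frac{\sigma(t')}{\sigma(t)}=\frac{Y+W+M}{Y+M_1}.$$
This ratio equals $u$ exactly when $W=(u-1)Y+uM_1-M$. On the event (4.3), that value lies in $(2\eta,z)$ for every $u\in(u_1,u_2)$.

Hence the ratio falls in $\mathcal S_\eta$ with positive probability. All targets except $uY$ are then filled, and Lemma 2.1 applies. ∎

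### 4.3. Proof of Theorem 2.1(3)

We first pass from almost every multiplier to every large multiplier. Fix integers $n,H\ge1$, and cut the time interval $(n,\infty)$ into blocks of length
$$\Delta=2r_\kappa n(2H)^\beta.$$
For $\eta>0$, put $\mathcal B=(\mathcal J_n)_{\le\eta}$. Call a block *good* if its jumps fill $v\mathcal B$ for every $v$ in a subset of $(H,2H)$ of measure greater than $3H/4$. By Proposition 4.1 and Fubini's theorem, we can choose $\eta$, depending on $\mathcal J_n$, so that given $\mathcal J_n$ the blocks are independently good with probability at least $1/2$.

Let $S,S'$ be two such subsets, and let $w\in[5H/2,7H/2]$. The sets $S$ and $w-S'$ lie in a common interval of length $3H/2$, so they meet. Thus two good blocks together fill $w\mathcal B$.

The intervals $[5iH/2,7iH/2]$ overlap consecutively for $i\ge3$. So $2m$ good blocks fill $w\mathcal B$ for every $w\in[8H,3mH]$. By the strong law, almost surely, for all $0\le c<c'$ and all sufficiently large $t'$,
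$$
\mathcal J((ct',c't'])\ \text{ fills }\ w\mathcal B\quad\text{whenever}\quad 8H\le w\le\frac{(c'-c)t'H}{2\Delta}. \tag{4.4}
$$
Choose $b_0\in\mathcal B$ and put $y_0=8Hb_0$. By (4.4), every number between $y_0$ and a positive constant times $t'$ is a subsum of the jumps in such a window.

Work on the almost sure event that this holds for all $n,H$ and that $\sigma(t')/t'\to\mu:=\mathbb E\sigma(1)$. The largest jump up to $t'$ is then $o(t')$.

Given $t>0$, write $V_l=V_l(t)$ and take $n\ge t$. Since $\beta<1$, we can choose $H$ with
$$\frac{V_1H}{6\Delta}>\frac\mu{\sigma(t)}.$$
Choose $m\ge1$ so that the jumps in $\mathcal J_t$ of rank greater than $m$ are at most $\eta$. Choose $\delta>0$ with $2m\delta\le V_1/3$.

Place disjoint windows in $(0,t']$, with endpoints fixed multiples of $t'$. One has length $V_1t'/3$. For each $2\le l\le m$, there is a long window of length $(V_l+\delta)t'$ and a short one of length $\delta t'$. The total length is less than $t'$.

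Since $u=\sigma(t')/\sigma(t)\sim\mu t'/\sigma(t)$, (4.4) shows that the first window eventually fills all targets of rank greater than $m$.

For the target $V_l\sigma(t')$ with $2\le l\le m$, take the jumps of its long window in chronological order while their sum is at most $V_l\sigma(t')-y_0$. The window has total mass asymptotic to $\mu(V_l+\delta)t'$, so it is not exhausted. The shortfall lies between $y_0$ and $y_0+o(t')$, and the short window supplies it exactly.

Only the largest target remains, and Lemma 2.1 applies. ∎

## 5. The Coupled $J$-Group System

Let $\sigma_0,\sigma_1,\dots,\sigma_J$ be independent subordinators, under our standing assumptions, with Laplace exponents $\Psi_0,\psi_1,\dots,\psi_J$. Each $\sigma_j\circ\sigma_0$ is driftless with infinite activity. Its Lévy measure is a mixture of the absolutely continuous laws of $\sigma_j(\lambda)$ [17, Theorems 27.7 and 30.1]. Theorem 2.1 therefore applies to the coarse partition of each group.

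### 5.1. The Generalized Gamma Family and Intermediate Thresholds

The main parametric family in [10] has Lévy densities proportional to $x^{-1-\alpha_j}e^{-\zeta_jx}$. Here $0\le\alpha_j<1$ and $\zeta_j\ge0$, with $\zeta_j>0$ if $\alpha_j=0$.

**Corollary 5.1 (The Coarse Partition of One Group).** *Let $\mathbf V(t)$ be built from $\sigma_1\circ\sigma_0$ in this family.*

1. *If $\alpha_0\alpha_1=0$, then almost surely $\mathbf V(t)\preceq\mathbf V(t')$ fails for all $0<t<t'$.*
2. *If $\alpha_0\alpha_1>0$, then $0<\mathbb P(\mathbf V(t)\preceq\mathbf V(t'))<1$ for all $0<t<t'$. If also $\zeta_0,\zeta_1>0$, the conclusion of Theorem 2.1(3) holds.*

*Outside this family, every threshold in $(1,\infty)$ is attained by a composition satisfying (R).*

*Proof.* These Laplace exponents are complete Bernstein functions, a class closed under composition [18, Chapter 7]. So $\Psi=\Psi_0\circ\psi_1$ has a decreasing Lévy density $\tau$, and (M) holds.

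If $\alpha_0\alpha_1=0$, then $(1-e^{-1})\bar\tau(x)\le\Psi(1/x)=O(\log(1/x))$, so $\kappa=0$. Otherwise $\Psi(\gamma)\sim c\gamma^\beta$ with $\beta=\alpha_0\alpha_1$. The Karamata Tauberian and monotone density theorems [3, Section 1.7] then give $x\tau(x)\sim c'x^{-\beta}$. The mean is finite when $\zeta_0,\zeta_1>0$.

For the last assertion, fix $\kappa\in(0,\infty)$, let $\sigma_1$ be $\alpha$-stable, and take
$$
\tau_0(\lambda)=\lambda^{-1}\exp\sqrt{2\kappa\alpha^{-1}\log(1/\lambda)}\;\mathbb I_{\{\lambda<1\}}.
$$
With $S=\sigma_1(1)$ and $s=\log(1/x)$, scaling gives
$$
x\tau(x)=\alpha\,\mathbb E\Big[e^{\sqrt{2\kappa(s+\log S)}};\ s+\log S>0\Big]\sim\alpha e^{\sqrt{2\kappa s}}.
$$
The asymptotic follows by dominated convergence, since $e^{\sqrt{2\kappa\log^+S}}$ is integrable. ∎

### 5.2. Arbitrary Couplings of the One-Time Laws

One could keep the one-time laws of [10] and look for different dynamics, as [1, 8] do for the gamma subordinator. We now show what several groups permit.

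Let $\lambda_1>\lambda_2>\cdots$ be the jumps of $\sigma_0$ up to $t$. Let $z_{j,l}$ be the increment of $\sigma_j$ across the $l$th jump interval. Put
$$
Q_l=\frac{\lambda_l}{\sigma_0(t)},\qquad V_{j,l}=\frac{z_{j,l}}{\sigma_j(\sigma_0(t))}.
$$
Write $\mathbf Q(t)=(Q_l)$ for the coagulator. Write $\mathbf V^{[J]}(t)$ for the collection of vectors $(V_{1,l},\dots,V_{J,l})$, $l\ge1$.

Extend $\preceq$ to such collections by using vector sums. Write $\preceq_{\rm st}$ when two laws admit a coupling under which $\preceq$ holds almost surely.

**Theorem 5.1 (Obstructions for Every Coupling).**

1. *Suppose $J\ge2$ and $\sigma_1,\sigma_2$ have finite means. For every $t>0$, the relation $\mathbf V^{[J]}(t)\preceq_{\rm st}\mathbf V^{[J]}(t')$ fails for all sufficiently large $t'$.*
2. *Suppose $\sigma_1,\sigma_2,\dots$ are identically distributed. Then $\mathbf V^{[J]}(t)\preceq_{\rm st}\mathbf V^{[J]}(t')$ for all $J$ and all $0<t<t'$ if and only if $\sigma_1$ is stable and $\mathbf Q(t)\preceq_{\rm st}\mathbf Q(t')$ for all $0<t<t'$. In that case, every refining coupling of a group's fine mass partitions at two times makes them equal almost surely.*

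*Proof of 1.* The overlap $O(t)=\sum_l\min(V_{1,l},V_{2,l})$ cannot increase under refinement. It satisfies
$$O(t)\le(1-V_{1,1})+(1-V_{2,2}).$$
Given $\sigma_0$, the $z_{j,l}$ are independent and unbounded. Making $z_{1,1}$ and $z_{2,2}$ large shows that $\mathbb P(O(t)<c)>0$ for every $c>0$. It therefore suffices to find $c>0$ with $\mathbb P(O(t')<c)\to0$ as $t'\to\infty$.

Rescale so that $\mathbb E\sigma_1(1)=\mathbb E\sigma_2(1)=1$. With sums now taken up to time $t'$,
$$
O(t')\ge\frac{\sum_l\min(z_{1,l},z_{2,l})}{\max_{j\le2}\sigma_j(\sigma_0(t'))},
$$
and $\sigma_j(\sigma_0(t'))\sim\sigma_0(t')$ almost surely. If $\mathbb E\sigma_0(1)<\infty$, the numerator is a subordinator in $t'$ with finite positive mean. The ratio then has a positive constant limit.

If $\mathbb E\sigma_0(1)=\infty$, put $e(\lambda)=\mathbb E|\sigma_1(\lambda)-\sigma_2(\lambda)|$. Then $e(\lambda)\le2\lambda$, and $e(\lambda)=o(\lambda)$ at infinity. The jumps of $\sigma_0$ below any fixed level add up to $O(t')=o(\sigma_0(t'))$. Hence $\sum_le(\lambda_l)=o(\sigma_0(t'))$ almost surely. Conditioning on $\sigma_0$ shows that $\sum_l|z_{1,l}-z_{2,l}|/\sigma_0(t')\to0$ in probability. So $O(t')\to1$ in probability.

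*Proof of 2.* Let $d(b)$ be the probability that two samples from the normalized jumps of $\sigma_1$ on $(0,b]$ select different jumps. Write $B=\sigma_0(t)$. Given $\sigma_0$, the sequences $(V_{j,l})_l$ are independent and identically distributed in $j$. Jump times are uniform and independent of jump sizes, so
$$
\mathbb E[V_{j,l}\mid\sigma_0]=Q_l,\qquad
\mathbb E[V_{j,l}V_{j,m}\mid\sigma_0]=d(B)Q_lQ_m\quad(l\ne m).
$$
Write $V_j(A)$ and $Q(A)$ for sums over $l\in A$. The strong law and Scheffé's lemma, on $\mathbb N$ and on $\mathbb N^2$, give variables $\epsilon_J\to0$ almost surely such that, for every $A\subset\mathbb N$,
$$
\Big|\frac1J\sum_{j\le J}V_j(A)-Q(A)\Big|\le\epsilon_J,\qquad
\Big|\frac1J\sum_{j\le J}V_j(A)V_j(A^c)-d(B)Q(A)Q(A^c)\Big|\le\epsilon_J. \tag{5.1}
$$

Suppose that refining couplings exist for every $J$. Extend each one, by conditional distributions, to include the variables above, using primes at time $t'$. Species $1$ at time $t$ is the sum of a set $A'$ of species at time $t'$, the same set in every group. Applying (5.1) to $\{1\}$ and to $A'$ gives
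$$
|d(B)-d(B')|\,Q_1(1-Q_1)\le2(\epsilon_J+\epsilon_J').
$$
The variable $Q_1(1-Q_1)$ is positive, and its law does not depend on $J$. Hence $d(B)-d(B')\to0$ in probability under these couplings. It follows that $\mathbb Ed(\sigma_0(t))$ does not depend on $t$.

The Mecke formula and the identity $T^{-2}=\int_0^\infty\gamma e^{-\gamma T}d\gamma$ give the two-sample case of the fine partition formula of [10]:
$$
1-\mathbb Ed(\sigma_0(t))=\int_0^\infty-\gamma\psi_1''(\gamma)\;t\,\Psi_0'(\psi_1(\gamma))\,e^{-t\Psi_0(\psi_1(\gamma))}\,d\gamma.
$$
Substitute $v=\Psi_0(\psi_1(\gamma))$, a bijection of $(0,\infty)$. The integral becomes
$$
\int_0^\infty f(v)\,te^{-tv}\,dv,\qquad f(v)=-\frac{\gamma\psi_1''(\gamma)}{\psi_1'(\gamma)}.
$$
Its value is a constant $1-\alpha\in(0,1)$. Uniqueness of Laplace transforms gives $f\equiv1-\alpha$. Thus $\psi_1(\gamma)=c\gamma^\alpha$, and $\sigma_1$ is stable.

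Next, the averages $(J^{-1}\sum_jV_{j,l})_l$ at the two times are ordered by $\preceq$. By (5.1), their $\ell^1$ distances from $\mathbf Q(t)$ and $\mathbf Q(t')$ tend to zero in probability. Tightness and the closedness in Lemma 2.1 give $\mathbf Q(t)\preceq_{\rm st}\mathbf Q(t')$.

Conversely, let $\sigma_1$ be $\alpha$-stable. By scaling, $\mathbf V^{[J]}(t)$ can be generated from independent stable increments over intervals of lengths $Q_l$. Given a refining coupling of the coagulators, generate the increments for $\mathbf Q(t')$ and add them within the groups that form $\mathbf Q(t)$. After normalization, this is the required coupling.

Finally, in the stable case the fine partition has law $\mathrm{PD}(\alpha,0)$ at every time. A proper refinement strictly decreases the sum of squared masses, whose expectation is constant. So every refining coupling is an equality. ∎

**Remark 5.1 (The Exceptional Case Occurs).** A gamma clock satisfies $\mathbf Q(t)\preceq_{\rm st}\mathbf Q(t')$ by [8]. With stable groups, the coarse partitions can therefore be coupled to refine for every $J$, while the fine partitions stay fixed. By Corollary 5.1(1), the coupling supplied by the subordinator paths themselves almost surely fails at every pair of times.

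## References

[1] Berestycki, N. and Pitman, J. (2007). Gibbs distributions for random partitions generated by a fragmentation process. *J. Stat. Phys.* **127** 381–418.

[2] Bertoin, J. (2006). *Random Fragmentation and Coagulation Processes.* Cambridge University Press.

[3] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

[4] Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24** 265–272.

[5] Boettcher, S. and Mertens, S. (2008). Analysis of the Karmarkar–Karp differencing algorithm. arXiv:0802.4040.

[6] Dong, R., Goldschmidt, C. and Martin, J. B. (2006). Coagulation–fragmentation duality, Poisson–Dirichlet distributions and random recursive trees. *Ann. Appl. Probab.* **16** 1733–1750.

[7] Eberhard, S., Ford, K. and Green, B. (2016). Permutations fixing a $k$-set. *Int. Math. Res. Not.* **2016** 6713–6731.

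[8] Gnedin, A. and Pitman, J. (2007). Poisson representation of a Ewens fragmentation process. *Combin. Probab. Comput.* **16** 819–827.

[9] Ho, M. W., James, L. F. and Lau, J. W. (2025). Inverse clustering of Gibbs partitions via independent fragmentation and dual dependent coagulation operators. *J. Appl. Probab.* doi:10.1017/jpr.2025.28.

[10] James, L. F. (2025). Coagulation-fragmentation duality of infinitely exchangeable partitions from coupled mixed Poisson species sampling models. arXiv:2508.18668.

[11] Karmarkar, N. and Karp, R. M. (1982). The differencing method of set partitioning. Technical report, University of California, Berkeley.

[12] Last, G. and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

[13] Lueker, G. S. (1998). Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* **12** 51–62.

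[14] Pitman, J. (1999). Coalescents with multiple collisions. *Ann. Probab.* **27** 1870–1902.

[15] Pitman, J. (2003). Poisson–Kingman partitions. In *Statistics and Science: A Festschrift for Terry Speed* 1–34. Institute of Mathematical Statistics.

[16] Popov, S. and Teixeira, A. (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* **17** 2545–2593.

[17] Sato, K. (2013). *Lévy Processes and Infinitely Divisible Distributions*, 2nd ed. Cambridge University Press.

[18] Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

[19] Steinhaus, H. (1920). Sur les distances des points dans les ensembles de mesure positive. *Fund. Math.* **1** 93–104.

[20] Yakir, B. (1996). The differencing algorithm LDM for partitioning: a proof of a conjecture of Karmarkar and Karp. *Math. Oper. Res.* **21** 85–99.
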